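# When Expected Test Utility Is Probability Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-decomposable metrics such as the F-measure come with two notions of consistency, based on population utility (PU) and on expected test utility (ETU). For well-behaved metrics, their optimal values agree as the test size $n$ grows. We show that they are nevertheless different learning problems, and we identify what ETU requires. For every confusion-matrix metric and every $n\ge2$, we construct a convex decomposable loss such that ETU learning and learning under this loss reduce to each other, provided the conditional probability $\eta(x)$ has a density bounded above and below on $[0,1]$. For monotone metrics we prove a dichotomy: either one fixed threshold is optimal on every test set, or the loss elicits $\eta$ on a whole interval. For $F_\beta$, Jaccard, AM and G-mean (with $0/0=1$), the interval is $[0,1]$. Under the density condition, every ETU learner for these metrics therefore yields a probability estimator. Finally, under smoothness and non-degeneracy conditions, and for known laws of $x$ and $\eta(x)$, we determine the dependence on $n$. Up to constant factors and an additive $(\log n/n)^{3/2}$, the minimax ETU regret is a classification regret plus $1/n$ times the squared error of probability estimation.

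## 1. Introduction

Many classifiers are evaluated by a nonlinear function of their confusion matrix, and there are two ways to turn such a metric into a learning goal. Population Utility (PU) applies the metric to the expected confusion matrix of a classifier. Expected Test Utility (ETU) lets the predictor label $n$ test inputs jointly and takes the expectation of the resulting score. Ye et al. (2012) proved that the two optima agree asymptotically for the F-measure. Dembczyński et al. (2017) extended this to TP monotonic, $p$-Lipschitz metrics.

The latter paper also found an asymmetry. Its ETU guarantee for a misspecified model contains bias terms that its PU guarantee does not, which led the authors to suggest that ETU depends on well-calibrated probabilities. Other ETU analyses likewise start from an accurate probability estimate (Natarajan et al., 2016; Schultheis et al., 2023; Kotłowski et al., 2026). These are upper bounds for particular algorithms. They leave open whether probability estimation is needed by the ETU problem itself.

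For PU it is not needed. Plug-in methods work well (Chzhen, 2019; Della Vecchia, 2026), but for the standard linear-fractional metrics a single cost-sensitive classification problem suffices (Koyejo et al., 2014; Kotłowski & Dembczyński, 2017). In the terms of Kearns & Schapire (1994), PU asks for a *decision rule*. We determine when ETU asks for a *model of probability*.

**Contributions:** Our results are reductions, so they apply to all learning algorithms.

- For any metric and any $n\ge2$, we construct a convex surrogate whose learnability is both necessary and sufficient for ETU learnability, when $\eta(x)$ has a density bounded above and below (Section 3.1).
- We prove the dichotomy for monotone metrics. For four standard metrics and a density bounded below, ETU learning is equivalent to estimating all of $\eta$, already at $n=2$ (Section 3.2).
- For every monotone metric without a fixed optimal threshold, we give a family that is not ETU-learnable although the classifier at any one prescribed threshold is known in advance. For the standard metrics this separates ETU from PU (Section 3.3).
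- Under regularity conditions, and given the laws of $x$ and $\eta(x)$, we prove matching reductions with constants independent of $n$, up to an additive $(\log n/n)^{3/2}$. They show that the two problems separate at regret of order $1/n$ (Section 4).

Lewis (1995) and Lipton et al. (2014) observed that F-optimal predictions depend on the rest of the test set. The closest precedents for our converse results concern other problems. Langford & Zadrozny (2005) recover probabilities from classifiers trained at many costs, and Narasimhan & Agarwal (2013) recover them from a ranking. Here they are recovered from a single rule that outputs only labels, for one metric and one test size. To our knowledge, no such converse was known for ETU.

## 2. Preliminaries and Problem Setup

Examples $(x,y)\in X\times\{0,1\}$ are drawn i.i.d. from $\mathbb P$. Let $\eta(x)=\mathbb P(y=1\mid x)$, and let $\nu$ be the law of $\eta(x)$. A metric is a function $\Phi(u,v,p)\in[0,1]$ of the fractions of true positives, predicted positives and positive labels. For predictions $s\in\{0,1\}^n$ and labels $\boldsymbol y\in\{0,1\}^n$, we write $\Phi(s,\boldsymbol y)$ for its empirical value. Table 1 lists our running examples.

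| Metric | Definition | $\lambda=-\Phi_v/\Phi_u$ |
|---|---|---|
| $F_\beta$ | $\frac{(1+\beta^2)\mathrm{TP}}{(1+\beta^2)\mathrm{TP}+\beta^2\mathrm{FN}+\mathrm{FP}}$ | $\frac{u}{\beta^2p+v}$ |
| Jaccard | $\frac{\mathrm{TP}}{\mathrm{TP}+\mathrm{FP}+\mathrm{FN}}$ | $\frac{u}{p+v}$ |
| AM | $\frac12\left(\frac{\mathrm{TP}}{\mathrm{TP}+\mathrm{FN}}+\frac{\mathrm{TN}}{\mathrm{TN}+\mathrm{FP}}\right)$ | $p$ |
| G-mean | $\sqrt{\frac{\mathrm{TP}}{\mathrm{TP}+\mathrm{FN}}\cdot\frac{\mathrm{TN}}{\mathrm{TN}+\mathrm{FP}}}$ | $\frac{u}{1-v-p+2u}$ |

*Table 1.* Standard metrics, with every fraction $0/0$ read as $1$. The last column is used in Section 4.

### 2.1. Regret and Learnability

For $z\in[0,1]^n$ and independent labels $y_i\sim\mathrm{Bernoulli}(z_i)$, define
$$U_s(z)=\mathbb E\,\Phi(s,\boldsymbol y),\qquad V(z)=\max_sU_s(z).$$
Each $U_s$ is affine and 1-Lipschitz in each coordinate, and $V$ is symmetric. We abbreviate $\eta_i=\eta(x_i)$ and $\boldsymbol\eta=(\eta_1,\dots,\eta_n)$.

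**Definition 1 (ETU regret).** *A rule is a possibly randomized map $A:X^n\to\{0,1\}^n$. Its regret is*
$$\mathrm{Reg}_n(A)=\mathbb E\big[V(\boldsymbol\eta)-U_{A(\boldsymbol x)}(\boldsymbol\eta)\big].$$

The PU regret of a possibly randomized classifier is the amount by which its population utility falls short of the optimum. The error of a probability estimate $\hat\eta:X\to[0,1]$ is $\mathrm{Err}(\hat\eta)=\mathbb E(\hat\eta(x)-\eta(x))^2$. The *plug-in rule* for $\hat\eta$ maximizes $U_s(\hat\eta(x_1),\dots,\hat\eta(x_n))$. By the Lipschitz property, its regret is at most
$$2n\,\mathbb E|\hat\eta-\eta|\le2n\sqrt{\mathrm{Err}(\hat\eta)}.\tag{1}$$

**Definition 2 (Learnability).** *Fix a notion of regret and a family $\mathcal P$ of distributions. The minimax risk $\mathfrak R_m$ is the infimum, over learners using $m$ labeled examples, of the worst expected regret on $\mathcal P$. The family is learnable if $\mathfrak R_m\to0$.*

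### 2.2. Monotone Performance Metrics

Our first theorem holds for all metrics. The dichotomy uses the following property.

**Definition 3 (Monotonicity).** *$\Phi$ is monotone at test size $n$ if, whenever $s_i\ne y_i$, flipping either $s_i$ or $y_i$ does not decrease $\Phi(s,\boldsymbol y)$, and strictly increases it when $i$ is the only disagreement.*

For a matrix $M$ of confusion counts on $n-1$ examples, let $M+\mathrm{TN}$ denote $M$ with one more true negative, and similarly for the other outcomes. The *cost vector* $\Delta(M)=(\Delta_0(M),\Delta_1(M))$ is given by
$$\Delta_0(M)=\Phi(M+\mathrm{TN})-\Phi(M+\mathrm{FP}),\qquad \Delta_1(M)=\Phi(M+\mathrm{TP})-\Phi(M+\mathrm{FN}).$$
Its entries are the costs of the two kinds of mistake on the remaining example.

## 3. Equivalence at a Fixed Test Size

Throughout this section, $n\ge2$ is fixed. Proofs not given here are in the Appendix.

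### 3.1. The Canonical Loss

Consider the optimal utility as a function of one probability, with the others drawn at random:
$$g_\nu(t)=\mathbb E\,V(t,z_2,\dots,z_n),\qquad z_i\sim\nu\text{ i.i.d.}$$
This function is convex and 1-Lipschitz on $[0,1]$. For a score $f\in[-1,1]$, let
$$\ell_\nu(f,y)=g_\nu^*(f)-yf,\qquad g_\nu^*(f)=\max_{t\in[0,1]}\{tf-g_\nu(t)\}.$$
This is the classical construction of a loss from a convex function (Savage, 1971; Blondel et al., 2020). The loss is convex and 1-Lipschitz in $f$. The excess risk of a scoring function $f:X\to[-1,1]$ is
$$\mathrm{Reg}_{\ell_\nu}(f)=\mathbb E\big[g_\nu(\eta)+g_\nu^*(f)-\eta f\big].$$
When $\nu$ is uniform we write $g$ and $\ell$, and call $\ell$ the *canonical loss*. It depends only on $\Phi$ and $n$.

Every rule $A$ determines a score, which measures how much its utility changes with one test label. With $s=A(\boldsymbol x)$, let
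$$f_A(x)=\mathbb E\big[\Phi(s,(1,y_2,\dots,y_n))-\Phi(s,(0,y_2,\dots,y_n))\;\big|\;x_1=x\big].$$

**Lemma 1.** *For every metric, distribution and rule, $\mathrm{Reg}_{\ell_\nu}(f_A)\le\mathrm{Reg}_n(A)$.*

*Proof.* Let $a(x)=\mathbb E[\Phi(s,(0,y_2,\dots,y_n))\mid x_1=x]$. For every $t\in[0,1]$,
$$a(x)+tf_A(x)=\mathbb E[U_s(t,\eta_2,\dots,\eta_n)\mid x_1=x]\le g_\nu(t).$$
Hence $g_\nu^*(f_A(x))\le-a(x)$. The claim follows because $\mathrm{Reg}_n(A)=\mathbb E[g_\nu(\eta)-a-\eta f_A]$. □

The score $f_A(x)$ can be estimated by placing $x$ in test sets of labeled examples. The label of $x$ is not needed. Our first main result combines this observation with a converse.

**Theorem 1.** *Let $\Phi$ be any metric, $n\ge2$ and $b\in(0,1]$. There is $C=C(\Phi,n,b)$ such that the following hold for every $N\ge1$.*

*(a) Suppose $\nu$ dominates $b$ times the uniform law on $[0,1]$. From black-box access to any rule $A$ and $nN$ fresh labeled examples, one can construct a score $f$ with*
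$$\mathbb E\,\mathrm{Reg}_\ell(f)\le C\big(\mathrm{Reg}_n(A)+N^{-1/3}\big).$$
*If $g$ is strongly convex on $[0,1]$, one can also construct $\hat\eta$ with*
$$\mathbb E\,\mathrm{Err}(\hat\eta)\le C\big(\mathrm{Reg}_n(A)+N^{-2/3}\big).$$

*(b) Suppose $\nu$ has a density with values in $[b,1/b]$. From any score $f$ and $N$ fresh labeled examples, one can construct a rule $A$ with*
$$\mathbb E\,\mathrm{Reg}_n(A)\le C\big(\mathrm{Reg}_\ell(f)+N^{-1/3}\big)^{1/3}.$$

*Neither construction uses knowledge of $\mathbb P$. In particular, a family satisfying the condition in (b) is ETU-learnable if and only if it is $\ell$-learnable.*

**Remark 1.** For fixed $n$, both reductions run in time polynomial in $N$, so they also preserve efficient learnability. The rule in (b) recalibrates the score and then plugs it in, in the spirit of the recalibration proposed by Dembczyński et al. (2017). The constant can be exponential in $n$. Section 4 addresses this dependence.

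### 3.2. A Dichotomy for Monotone Metrics

What must be learned is determined by the curvature of $g$. The loss does not distinguish probabilities within an interval where $g$ is affine. Where $g$ is strongly convex, the optimal score $g'(\eta)$ determines $\eta$.

**Theorem 2.** *Let $\Phi$ be monotone at test size $n\ge2$. Exactly one of the following holds.*

*(a) There is $\theta\in(0,1)$ with $(1-\theta)\Delta_0(M)=\theta\Delta_1(M)$ for all $M$. Then $s_i=\mathbb 1_{z_i>\theta}$ is optimal at every $z$, and $g$ is affine on each side of $\theta$.*

*(b) The function $g$ is strongly convex on an interval of positive length.*

*Moreover, $g$ is strongly convex on all of $[0,1]$ if there is an error-free matrix $M_0$ on $n-2$ examples for which each of the pairs*
$$\{\Delta(M_0+\mathrm{TN}),\Delta(M_0+\mathrm{FN})\},\qquad\{\Delta(M_0+\mathrm{TP}),\Delta(M_0+\mathrm{FP})\}\tag{2}$$
*is linearly independent.*

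Case (a) includes weighted accuracy and strictly increasing functions of accuracy. As soon as the ratio of the two costs depends on the other examples, a continuum of thresholds becomes relevant.

**Proposition 1.** *For every $n\ge2$, all metrics in Table 1 are monotone and satisfy the independence condition (2).*

Combining Theorems 1(a) and 2 with (1) gives the following.

**Corollary 1.** *Let $\Phi$ be a metric in Table 1 and $n\ge2$. Suppose that, throughout $\mathcal P$, the law $\nu$ dominates a fixed positive multiple of the uniform law. Then $\mathcal P$ is ETU-learnable if and only if $\eta$ is learnable in squared error on $\mathcal P$.*

**Remark 2.** The PU-optimal threshold for $F_1$ never exceeds $1/2$, so PU never has to distinguish $\eta=0.8$ from $\eta=0.9$. By Corollary 1, ETU does. To see why, take $n=2$, where $U_{11}(z)-U_{10}(z)=(2z_2-z_1)/3$. Even when the first prediction is not in doubt, the value of $z_1$ sets the threshold for the second. Some richness condition on $\nu$ is necessary: if all probabilities are close enough to one, predicting all ones is optimal.

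### 3.3. Consequences for Learnability

**Corollary 2 (Separation).** *Let $\Phi$ and $n$ fall under Theorem 2(b), and let $\tau\in[0,1]$. There is a family on $X=[0,1]$ in which $x$ and $\eta(x)$ are always uniform and $\{\eta>\tau\}=(\tau,1]$, but $\inf_m\mathfrak R^{\mathrm{ETU}}_m>0$.*

For a metric in Table 1, take $\tau$ to be the PU-optimal threshold for the uniform law. Then PU is solved on this family without data, while no sample size suffices for ETU.

There is also a distribution-free characterization, if the domain contains reference inputs with known probabilities. We use the following theorem of Kearns & Schapire (1994) and Alon et al. (1997). Under the usual measurability conditions, the family of all distributions with $\eta\in\mathcal F$ is learnable in squared error if and only if $\mathcal F$ has finite fat-shattering dimension at every positive scale.

**Corollary 3.** *Suppose $X$ contains a copy of $[0,1]$ on which every member of $\mathcal F$ is the identity. For any metric in Table 1 and any $n\ge2$, the family of all distributions with $\eta\in\mathcal F$ is ETU-learnable if and only if $\mathcal F$ has finite fat-shattering dimension at every positive scale.*

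## 4. Large Test Sets: The Price of Probability Estimation

We now reconcile the separation with the asymptotic equivalence of PU and ETU, by determining how much probability estimation matters as $n$ grows.

### 4.1. Regular Problems

Let $h^*=\mathbb 1_{\eta>\tau}$, and let $c^*=(u^*,v^*,p)$ be its population triple. Write $\lambda=-\Phi_v/\Phi_u$, where subscripts denote partial derivatives. Derivatives of $\lambda$ are evaluated at $c^*$.

**Assumption 1.**

1. *$\nu$ has a bounded density, which is Lipschitz near $\tau\in(0,1)$ and equals $\rho>0$ at $\tau$.*
2. *$\Phi$ is continuous at feasible triples with $0<p<1$, and $c^*$ is its unique maximizer among the triples of randomized classifiers.*
3. *$\Phi$ is $C^3$ near $c^*$ and $\Phi_u(c^*)>0$. The PU of $\mathbb 1_{\eta>t}$ has a negative second derivative at $t=\tau$.*
4. *$\lambda_p\ne0$ and $\lambda_u+\lambda_p\ne0$.*

The last condition says that the optimal threshold responds to probabilities on both of its sides.

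**Proposition 2.** *For the metrics in Table 1, Assumption 1 holds whenever its first condition holds at a PU-optimal threshold $\tau$.*

Let $c_t$ be the triple of $\mathbb 1_{\eta>t}$. The derivative of $\Phi(c_t)$ is the density at $t$ times $-\Phi_u(c_t)(t-\lambda(c_t))$. Assumption 1 therefore gives
$$\lambda(c^*)=\tau,\qquad1+\rho\kappa>0,\qquad\text{where }\kappa=\tau\lambda_u+\lambda_v.$$
The first identity is the known fixed-point equation for the threshold (Yan et al., 2018). Define
$$\varphi(t)=\frac{\nabla\lambda\cdot\big((t\mathbb 1_{t>\tau},\,\mathbb 1_{t>\tau},\,t)-c^*\big)}{1+\rho\kappa},\qquad T=\tau+\frac1n\sum_{i=1}^n\varphi(\eta_i).$$
The function $\varphi$ is affine with nonzero slope on each side of $\tau$. The variable $\varphi(\eta)$ has mean zero and variance $\sigma^2>0$. We will see that $T$ is a nearly optimal threshold for the given test set.

### 4.2. Matching Reductions

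The cost-sensitive regret of predicting $e\in\{0,1\}$ at threshold $t$ is
$$L_t(e,\eta)=|\eta-t|\,\mathbb 1_{e\ne\mathbb 1_{\eta>t}}=(\eta-t)_+-e(\eta-t).$$
For a score $f:X\to[-\infty,\infty]$, define
$$\mathrm{Cls}_n(f)=\mathbb E\,L_G\big(\mathbb 1_{f(x)>G},\eta(x)\big),\qquad G\sim\mathcal N(\tau,\sigma^2/n)\text{ independent of }x.$$
This is the regret of classification at a slightly perturbed PU threshold. Let $\varepsilon_n=(\log n/n)^{3/2}$.

**Theorem 3.** *Under Assumption 1, there are $C$ and $n_0$, depending only on $\Phi$ and $\nu$, such that the following hold for $n\ge n_0$.*

*(a) Any rule $A$ can be converted into a score $f$ and an estimate $\hat\eta$ with*
$$\mathrm{Cls}_n(f)+\frac{\mathrm{Err}(\hat\eta)}n\le C\big(\mathrm{Reg}_n(A)+\varepsilon_n\big).$$

*(b) Any pair $(f,\hat\eta)$ can be converted into a rule $A$ with*
$$\mathrm{Reg}_n(A)\le C\Big(\mathrm{Cls}_n(f)+\frac{\mathrm{Err}(\hat\eta)}n+\varepsilon_n\Big).$$

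*The conversions use no labels. They depend on $\mathbb P$ only through the law of $x$ and the constants $\tau,\rho,\sigma,c^*$.*

In (a), the score records how often $x$ is labeled positive in a random test set. The probability estimate is read from the average *total* number of positive predictions in test sets containing $x$.

**Corollary 4.** *Let $\mathcal P$ be any family with a common law of $x$ and a common law $\nu$ satisfying Assumption 1. For all $m$ and all $n\ge n_0$,*
$$\mathfrak R_m^{\mathrm{ETU}}+\varepsilon_n\;\asymp\;\mathfrak R_m^{\mathrm{Cls}}+\frac1n\,\mathfrak R_m^{\mathrm{Err}}+\varepsilon_n,\qquad\qquad\mathfrak R_m^{\mathrm{ETU}}+\frac1n\;\asymp\;\mathfrak R_m^{\mathrm{PU}}+\frac1n,$$
*with constants depending only on $\Phi$ and $\nu$.*

**Remark 3.** On such families, PU and ETU are equally hard down to regret of order $1/n$. Regret $o(1/n)$ requires consistent estimation of all of $\eta$. For example, for a metric in Table 1, the family in Corollary 2 can be chosen independently of $n$. It has $\mathfrak R_m^{\mathrm{PU}}=0$ and $\inf_m\mathfrak R_m^{\mathrm{Err}}>0$. Its minimax ETU regret is therefore $\Theta(1/n)$, however large the training set is.

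## 5. Conclusions and Future Work

For the standard metrics and sufficiently rich laws of $\eta(x)$, the need for probability estimates belongs to the ETU problem, and no choice of algorithm removes it. In regular problems its weight is of order $1/n$, which explains why asymptotic comparisons with PU do not detect it.

Three questions remain open. We do not know whether the remainder $\varepsilon_n$ can be removed for a suitable classification loss. We have not determined the cost of estimating the constants used in Theorem 3. Finally, our dichotomy covers only binary labels.

## Appendix A. Proof of Theorem 1

Let $B$ be a finite-valued function of $x$, whose level sets we call bins. Put $\eta_B=\mathbb E[\eta\mid B]$ and
$$J_\nu(B)=\mathbb E[g_\nu(\eta)-g_\nu(\eta_B)],\qquad J(B)=\mathbb E[g(\eta)-g(\eta_B)].$$
Such quantities are known as grouping losses (see Perez-Lebel et al., 2025). They are the least $\ell_\nu$-regret and $\ell$-regret of a score that is constant on bins. Both are integrals over $z\in[0,1]^{n-1}$ of the nonnegative function $\mathbb E[V(\eta,z)-V(\eta_B,z)]$. The lower and upper bounds on $\nu$ thus give, respectively,
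$$J(B)\le b^{1-n}J_\nu(B),\qquad J_\nu(B)\le b^{1-n}J(B).\tag{3}$$

**Lemma 2.** *If $\nu$ has density at most $1/b$, the plug-in rule for $\eta_B$ has regret at most $CJ_\nu(B)^{1/3}$.*

*Proof.* Keep one prediction vector for each distinct polynomial $U_s$. Let $s^*(z)$ be the first maximizer in a fixed order.

Every nonzero multi-affine polynomial $D$ has $\int|D|^{-1/2}<\infty$ on the cube. This follows by induction on the dimension from
$$\int_0^1|a_1t+a_0|^{-1/2}\,dt\le C\max(|a_0|,|a_1|)^{-1/2}.$$
By Markov's inequality, the probability that two of the values $U_s(\boldsymbol\eta)$ are within $\xi$ of each other is at most $C\sqrt\xi$.

Let $\bar s=s^*(\eta_B(x_1),\eta_2,\dots,\eta_n)$. This vector depends on $x_1$ only through its bin, and $U_s$ is affine in the first coordinate. Hence $\mathbb E[V(\boldsymbol\eta)-U_{\bar s}(\boldsymbol\eta)]=J_\nu(B)$, and
$$\mathbb P\big(\bar s\ne s^*(\boldsymbol\eta)\big)\le\inf_{\xi>0}\big\{C\sqrt\xi+J_\nu(B)/\xi\big\}\le CJ_\nu(B)^{1/3}.\tag{4}$$
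The same bound holds for every coordinate.

Draw $\eta_i'$ independently from the conditional law of $\eta$ given $B(x_i)$. Replace $\eta_i$ by $\eta_i'$ one coordinate at a time. At step $i$, the other coordinates are i.i.d. from $\nu$ and independent of $(B(x_i),\eta_i,\eta_i')$. Applying (4) twice shows that this step changes $s^*$ with probability at most $CJ_\nu(B)^{1/3}$. Thus the randomized rule $s^*(\boldsymbol\eta')$ has regret at most $CnJ_\nu(B)^{1/3}$.

This rule sees only the bins. Any rule that sees only the bins has expected utility $\mathbb EU_s(\boldsymbol\eta_B)\le\mathbb EV(\boldsymbol\eta_B)$, and the plug-in rule for $\eta_B$ attains equality. □

**Recalibration.** Put $\delta=N^{-1/3}$. Given a score, let $B$ be its rounding to a grid in $[-1,1]$ with mesh at most $\delta$ and $O(1/\delta)$ points. On each bin, let $\hat\eta$ be the mean label among $N$ fresh examples, or zero if the bin is empty.

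A bin of mass $\pi$ that receives $N'$ examples has conditional mean squared error at most $1/(N'+1)$. Also $\mathbb E[1/(N'+1)]\le1/(N\pi)$. Summing over bins gives
$$\mathbb E(\hat\eta-\eta_B)^2\le C/(\delta N)=C\delta^2.\tag{5}$$

**Part (b).** Recalibrate $f$ and use the plug-in rule for $\hat\eta$. Since $\ell$ is 1-Lipschitz, $J(B)\le\mathrm{Reg}_\ell(f)+\delta$. Using $\hat\eta$ in place of $\eta_B$ loses at most $2n\mathbb E|\hat\eta-\eta_B|$. Now apply (3), Lemma 2 and (5).

**Part (a).** Use $N$ groups of $n-1$ labeled examples, with independent random seeds for $A$, to form the Monte Carlo estimate $\hat f$ of $f_A$. Then $\mathbb E(\hat f-f_A)^2\le1/N$. Recalibrate $\hat f$ on the remaining $N$ examples. The rounded score satisfies $\mathbb E(B-f_A)^2\le C\delta^2$.

Lemma 1 and (3) give $\mathbb EJ(B)\le C(\mathrm{Reg}_n(A)+\delta)$. Output $f=g'(\hat\eta)$, where $g'$ is a subgradient in $[-1,1]$. Then
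$$\mathrm{Reg}_\ell(f)=J(B)+\mathbb E\big[g(\eta_B)-g(\hat\eta)-g'(\hat\eta)(\eta_B-\hat\eta)\big]\le J(B)+2\mathbb E|\eta_B-\hat\eta|.$$
With (5), this proves the first bound.

Now suppose $g$ is strongly convex. Since $g_\nu-b^{n-1}g$ is convex, $g_\nu$ is $\mu$-strongly convex for some $\mu=\mu(\Phi,n,b)>0$. The map $t(f)=\arg\max_t\{tf-g_\nu(t)\}$ is then $(1/\mu)$-Lipschitz, and
$$g_\nu(\eta)+g_\nu^*(f)-\eta f\ge\tfrac\mu2(\eta-t(f))^2.$$
Conditional expectation minimizes squared error, so Lemma 1 gives
$$\mathbb E(\eta-\eta_B)^2\le\mathbb E(\eta-t(B))^2\le C(\mathrm{Reg}_n(A)+\delta^2).$$
With (5), this proves the second bound. □

## Appendix B. Proofs for Sections 3.2 and 3.3

### B.1. Two Lemmas for Monotone Metrics

**Lemma 3.** *Let $\Phi$ be monotone.*

*(i) If $s$ is optimal at $z$ and $z_i\in\{0,1\}$, then $s_i=z_i$.*

*(ii) For every $s$, we have $\partial_iU_s\ge0$ if $s_i=1$, and $\partial_iU_s\le0$ if $s_i=0$. The inequality is strict wherever $s$ is optimal.*

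*(iii) For each $t\in[0,1]$ and $\zeta\in[0,1]^{n-2}$, there is exactly one $z_2$ such that both values of $s_2$ occur among the optimal vectors at $(t,z_2,\zeta)$.*

We call the point in (iii) the *tie point* of $(t,\zeta)$.

*Proof.* (i) Suppose not, and correct all offending coordinates one at a time, obtaining $\tilde s$. No correction decreases $\Phi$ for a label vector of positive probability. The label vector $\tilde s$ has positive probability, and for it the last correction is a strict improvement. This contradicts optimality.

(ii) The derivative is the expected effect of changing $y_i$ from 0 to 1, which gives the signs. If $s$ is optimal, then by (i) the other labels all agree with $s$ with positive probability. This gives strictness.

(iii) The function $\max_{s_2=1}U_s-\max_{s_2=0}U_s$ is continuous in $z_2$. By (i), it is negative at 0 and positive at 1. By (ii), it is positive everywhere to the right of any zero. □

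**Lemma 4.** *Let $\Phi$ be monotone. Suppose that at the tie point of $(t,\zeta)$, any two optimal vectors with $s_2\ne s_2'$ satisfy $\partial_1U_s\ne\partial_1U_{s'}$. Then $g$ is strongly convex on a neighborhood of $t$ in $[0,1]$.*

*Proof.* There are $\gamma\in(0,1]$ and relative neighborhoods $I$ of $t$ and $W$ of $\zeta$ such that these slopes differ by at least $\gamma$ at the tie point of every $(t',\zeta')\in I\times W$. Otherwise, a convergent sequence of counterexamples with a fixed pair $s,s'$ would contradict the hypothesis.

Let $t'\in I$ and $\xi>0$, with $t'\pm\xi\in[0,1]$. The second difference
$$V(t'+\xi,z_2,\zeta')+V(t'-\xi,z_2,\zeta')-2V(t',z_2,\zeta')$$
is always nonnegative and is 4-Lipschitz in $z_2$. For $\zeta'\in W$, it is at least $\gamma\xi$ at the tie point: use the vector with larger slope at $t'+\xi$ and the other at $t'-\xi$. It is therefore at least $\gamma\xi/2$ on a set of $z_2$ of length at least $\gamma\xi/8$. Integrating gives
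$$g(t'+\xi)+g(t'-\xi)-2g(t')\ge\mathrm{vol}(W)\,\gamma^2\xi^2/16,$$
where $\mathrm{vol}(W)=1$ if $n=2$. As $g$ is continuous, this is strong convexity near $t$. □

### B.2. Proof of Theorem 2

Changing $s_j$ from 0 to 1 changes $U_s$ by
$$z_j\bar\Delta_1-(1-z_j)\bar\Delta_0,\tag{6}$$
where $\bar\Delta$ is the expected cost vector of the other $n-1$ examples. Under the identity in (a), this equals $(z_j-\theta)(\bar\Delta_0+\bar\Delta_1)$, and the second factor is nonnegative. Thresholding at $\theta$ is therefore optimal, $g$ is affine on both sides of $\theta$, and (b) fails.

Suppose the identity in (a) fails. Fix predictions $s_{-2}$ outside position 2. By Lemma 3(i) and compactness, there is a box around the corner $z_{-2}=s_{-2}$ on which all optimal vectors agree with $s_{-2}$, for every $z_2$. Shrink the box so that $\bar\Delta_0,\bar\Delta_1>0$ on it. There the tie occurs at
$$z_2=\theta(z_{-2}):=\bar\Delta_0/(\bar\Delta_0+\bar\Delta_1).$$

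*Case 1: for some $s_{-2}$, this function is not constant on the box.* After permuting positions, $\partial_1\theta\ne0$ at some point of the box. By (6), the slopes of the two optimal vectors at its tie point differ by $-(\bar\Delta_0+\bar\Delta_1)\partial_1\theta\ne0$. Lemma 4 gives (b).

*Case 2: the function is always constant.* By symmetry, its value $\theta_k\in(0,1)$ depends only on the number $k$ of ones in $s_{-2}$. The polynomial identity $(1-\theta_k)\bar\Delta_0=\theta_k\bar\Delta_1$ extends from the box to the whole cube. Evaluating at corners shows that it holds for each $M$ with $k$ predicted positives. Since (a) fails, $\theta_k\ne\theta_{k+1}$ for some $k\le n-2$.

Let $\zeta$ be a corner with $k$ ones. By Lemma 3(i), only the four choices of $(s_1,s_2)$ compete at $(t,t,\zeta)$. For $t\in(0,1)$ we have $U_{01}=U_{10}$. The differences $U_{01}-U_{00}$ and $U_{11}-U_{01}$ have the signs of $t-\theta_k$ and $t-\theta_{k+1}$, respectively.

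- If $\theta_k<\theta_{k+1}$, then exactly $01$ and $10$ are optimal for any $t$ strictly between them.
- If $\theta_k>\theta_{k+1}$, then $U_{11}-U_{00}$ changes sign strictly between them. At a zero, exactly $00$ and $11$ are optimal.

Either way, we have found a tie point whose two optimal vectors differ in position 1. Their slopes have opposite strict signs by Lemma 3(ii), so Lemma 4 gives (b).

Finally, assume (2), and let $\zeta$ be a corner corresponding to $M_0$. Fix any $t\in[0,1]$, and let $s,s'$ be optimal at the tie point, with $s_2=0$ and $s_2'=1$. Both agree with $\zeta$. If $s_1\ne s_1'$, their slopes differ by Lemma 3(ii).

If $s_1=s_1'$ and their slopes agree, then $U_{s'}-U_s$ vanishes for all $z_1$. Evaluating (6) at $z_1=0$ and $z_1=1$ shows that both vectors of one pair in (2) are orthogonal to $(z_2-1,z_2)\ne0$. This contradicts independence.

Lemma 4 thus applies at every $t$, and compactness of $[0,1]$ completes the proof. □

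### B.3. Proof of Proposition 1

Each metric is nondecreasing in the counts TP and TN, nonincreasing in FP and FN, and equal to one exactly when there are no errors. It is therefore monotone. Let $M_0$ consist of $n-2$ true negatives. Both entries of $\Delta(M_0+\mathrm{TN})$ and of $\Delta(M_0+\mathrm{TP})$ are positive.

For $F_\beta$ and Jaccard, both $\Delta(M_0+\mathrm{FN})$ and $\Delta(M_0+\mathrm{FP})$ have first entry zero and second entry positive.

For AM, if $M$ has $n_1$ positive and $n_0$ negative labels, then $\Delta_0/\Delta_1=(n_1+1)/(n_0+1)$. This ratio differs within each pair in (2).

For G-mean, $\Delta(M_0+\mathrm{FN})=(0,2^{-1/2})$, which settles the first pair. The entrywise ratios of $\Delta(M_0+\mathrm{FP})$ to $\Delta(M_0+\mathrm{TP})$ are
$$\sqrt{\frac{n-1}n}\qquad\text{and}\qquad\frac{\sqrt{(n-2)/(n-1)}}{1-2^{-1/2}}.$$
The first lies in $(0,1)$. The second is zero for $n=2$ and exceeds one for $n\ge3$. □

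### B.4. Proofs of Corollaries 2 and 3

*Corollary 2.* Choose an interval $[a,a+2l]$ that does not contain $\tau$ and on which $g$ is $\mu$-strongly convex. Split $[a,a+l)$ into $K$ equal cells, and pair each cell with its translate by $l$. Starting from $\eta(x)=x$, interchange the values on any chosen set of pairs. The family consists of all these functions, for all $K$, with $x$ uniform. It has the stated law of $\eta(x)$ and the stated set $\{\eta>\tau\}$.

Apply Theorem 1(a) to any ETU learner with $m$ examples. The resulting score uses $m+nN$ examples. Take $K\ge2(m+nN)$, and interchange each pair independently with probability $1/2$.

At least half of the pairs contain no example. At a point in such a pair, $\eta$ is conditionally equally likely to be $t$ or $t+l$, for some $t$. The conditional $\ell$-regret of any score at this point is at least
$$\tfrac12g(t)+\tfrac12g(t+l)-g(t+l/2)\ge\mu l^2/8.$$
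Hence $\mu l^3/8\le C(\mathfrak R_m^{\mathrm{ETU}}+N^{-1/3})$. Letting $N\to\infty$ proves the claim. The same argument for squared error gives $\mathfrak R_m^{\mathrm{Err}}\ge l^3/4$, as used in Remark 3. □

*Corollary 3.* Sufficiency follows from the cited theorem and (1). For necessity, replace each training example, with probability $1/2$, by a uniform reference input with a simulated label. The mixture has the same $\eta$, and its law $\nu$ dominates half the uniform law. By Corollary 1, an ETU learner yields a squared-error learner on these mixtures. Squared error under the original distribution is at most twice that under the mixture, so the cited theorem applies. □

## Appendix C. Proofs for Section 4

Constants now depend only on $\Phi$ and $\nu$, and $n$ is sufficiently large. Put $\delta=\sqrt{\log n/n}$, so that $\varepsilon_n=\delta^3$.

### C.1. Proof of Proposition 2

Optimality and $\rho>0$ give $\lambda(c^*)=\tau$. All four confusion entries at $c^*$ are positive, so $\Phi$ is smooth there and $\Phi_u>0$. Continuity for $0<p<1$ is clear.

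Each metric is quasi-concave in $(u,v)$. Any maximizing classifier $h$, with triple $c$, therefore satisfies
$$0\le\nabla\Phi(c^*)\cdot(c-c^*)=\Phi_u(c^*)\,\mathbb E[(\eta-\tau)(h-h^*)].$$
This forces $h=h^*$ almost surely.

Let $D$ be the denominator of $\lambda$ in Table 1. Direct differentiation gives $(\lambda_p,\ \lambda_u+\lambda_p,\ \kappa)$ as follows.

- For $F_\beta$ it is $(-\beta^2\tau,\ 1-\beta^2\tau,\ 0)/D$, where $\tau\le1/(1+\beta^2)$. Jaccard has the same values as $F_1$.
- For AM it is $(1,1,0)$.
- For G-mean it is $(\tau,\ 1-\tau,\ 2\tau(1-\tau))/D$.

This proves condition 4. It also gives $1+\rho\kappa>0$, which is the second-derivative requirement in condition 3. □

### C.2. ETU Regret as Classification Regret at the Threshold $T$

Let $s_i^T=\mathbb 1_{\eta_i>T}$. For any $s$, define
$$d=\frac1n\sum_i|s_i-s_i^T|,\qquad w=\frac1n\sum_i(s_i-s_i^T),\qquad r=\frac1n\sum_iL_T(s_i,\eta_i).$$
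Also put $\psi(t)=\mathbb 1_{t>\tau}-\rho\varphi(t)$.

**Lemma 5.** *With probability at least $1-Cn^{-2}$, simultaneously for all $s$,*
$$d^2\le C(r+\varepsilon_n),\qquad C^{-1}r-C\varepsilon_n\le V(\boldsymbol\eta)-U_s(\boldsymbol\eta)\le C(r+\varepsilon_n),$$
*and*
$$\frac1n\sum_is_i^T=\frac1n\sum_i\psi(\eta_i)+O(\delta^{3/2}).\tag{7}$$

*Proof.* Let $\nu_n$ be the empirical law of the $\eta_i$. Define
$$\tilde c(s)=\frac1n\sum_i(s_i\eta_i,s_i,\eta_i),\qquad c_T=\tilde c(s^T),\qquad Z=\tilde c\big((h^*(x_i))_i\big)-c^*.$$
With probability at least $1-Cn^{-2}$, we have $\|Z\|\le C\delta$ and
$$|\nu_n(I)-\nu(I)|\le C\big(\delta\sqrt{\nu(I)}+\delta^2\big)\quad\text{for all intervals }I.\tag{8}$$
The first bound is Hoeffding's inequality. For (8), apply Bernstein's inequality and a union bound to intervals with endpoints at the $j/n$ quantiles of $\nu$, and sandwich any other interval between two of these. We work on this event. Note that $(1+\rho\kappa)(T-\tau)=\nabla\lambda\cdot Z$, so $|T-\tau|\le C\delta$.

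*Step 1: $T$ is an approximate fixed point.* By (8) and the Lipschitz density,
$$c_T=c^*+Z-\rho(T-\tau)(\tau,1,0)+O(\delta^{3/2}).$$
The second coordinate is (7). Expanding $\lambda$ gives
$$\lambda(c_T)=\tau+\nabla\lambda\cdot Z-\rho\kappa(T-\tau)+O(\delta^{3/2})=T+O(\delta^{3/2}).\tag{9}$$

*Step 2: many disagreements force a large $r$.* Choose $\rho<\rho'<\rho''$ with $1+\rho''\kappa>0$. By (8) and the inequality of arithmetic and geometric means, there is $\xi_0>0$ such that $[T,T+\xi]$ and $[T-\xi,T]$ each have empirical mass at most $\rho'\xi+C\delta^2$, for all $\xi\le\xi_0$.

If the disagreements on one side of $T$ have mass $d'$, their contribution to $r$ is at least
$$\int_0^{\xi_0}(d'-C\delta^2-\rho'\xi)_+\,d\xi.$$
This is at least a constant times $(d'-C\delta^2)_+^2$. It equals $(d'-C\delta^2)_+^2/(2\rho')$ when $d'\le\rho'\xi_0$. Since $|w|$ is at most the larger of the two one-sided masses,
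$$d^2\le C(r+\delta^4),\qquad\text{and}\qquad w^2\le2\rho''r+C\delta^4\ \text{ if }d\le\rho'\xi_0.\tag{10}$$

*Step 3: the case $d\le d_0$, for a small constant $d_0\le\rho'\xi_0$.* We have the exact identity
$$\tilde c(s)-c_T=(Tw-r,\,w,\,0),$$
with $r\le d$ and $|w|\le d$. Differentiating $\tau\Phi_u+\Phi_v=\Phi_u\cdot(\tau-\lambda)$ shows that the second derivative of $\Phi$ at $c^*$ in direction $(\tau,1,0)$ is $-\Phi_u(c^*)\kappa$. Taylor's formula at $c_T$ and (9) therefore give
$$\Phi(c_T)-\Phi(\tilde c(s))=\Phi_u(c^*)\Big(r+\frac\kappa2w^2\Big)+O\big((d+\delta)(r+w^2)+\delta^{3/2}d\big).$$

Next we expand in the label noise, as in Lemma 3 of Dembczyński et al. (2017). Let $\Sigma_s$ be the conditional covariance matrix of the empirical triple. Then
$$U_s(\boldsymbol\eta)=\Phi(\tilde c(s))+\tfrac12\mathrm{tr}\big(\nabla^2\Phi(\tilde c(s))\Sigma_s\big)+O(n^{-3/2}).$$
Local smoothness suffices here, because boundedness of $\Phi$ extends the cubic remainder bound to all feasible triples. We have $\Sigma_s=O(1/n)$ and $\Sigma_s-\Sigma_{s^T}=O(d/n)$. The trace terms for $s$ and $s^T$ thus differ by $O(d/n)$, which is $O(\delta^{3/2}d)$.

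Using $\delta^{3/2}d\le d_0d^2+\varepsilon_n/d_0$ and (10), we obtain
$$U_{s^T}-U_s=\Phi_u(c^*)\Big(r+\frac\kappa2w^2\Big)+O\big((d_0+\delta)r+\varepsilon_n/d_0\big),$$
with an implied constant independent of $d_0$. By (10),
$$\min(1,1+\rho''\kappa)\,r-C\delta^4\le r+\tfrac\kappa2w^2\le C(r+\delta^4).$$
Fixing $d_0$ sufficiently small yields
$$C^{-1}r-C\varepsilon_n\le U_{s^T}-U_s\le C(r+\varepsilon_n).\tag{11}$$

*Step 4: the case $d>d_0$.* By (10), $r\ge r_0$ for a constant $r_0>0$. The upper bound in (11) follows from boundedness.

For the lower bound, couple $\eta\sim\nu$ with a uniform index $i$ so that $\mathbb E|\eta-\eta_i|=O(\delta)$. The quantile coupling achieves this by (8). Predicting $s_i$ defines a randomized classifier whose triple is within $O(\delta)$ of $\tilde c(s)$. By the exact identity in Step 3, this triple satisfies
$$u-\tau v\le u^*-\tau v^*-r_0/2.$$
The attainable triples with this property form a compact set that excludes $c^*$. On this set, $\Phi\le\Phi(c^*)-\gamma$ for some $\gamma>0$. Continuity and Hoeffding's inequality give $U_s\le\Phi(c^*)-\gamma+o(1)$ uniformly in $s$, whereas $U_{s^T}=\Phi(c^*)+o(1)$. Since $r\le1$, this proves (11) in this case too.

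Finally, (11) for all $s$ gives $0\le V-U_{s^T}\le C\varepsilon_n$, which completes the proof. □

Composing a rule with a uniformly random permutation of the test set does not change its regret. We may therefore assume that rules treat positions symmetrically. Put $R=\mathbb EL_T(s_1,\eta_1)=\mathbb Er$. All quantities in Lemma 5 are bounded, so taking expectations gives
$$\mathrm{Reg}_n(A)+\varepsilon_n\asymp R+\varepsilon_n,\qquad\mathbb Ed^2\le C(R+\varepsilon_n).\tag{12}$$

### C.3. Changing the Threshold

**Lemma 6.** *Suppose $(t_0,H)$ is independent of $\eta_1$, and the random thresholds $t,t'$ are both within $H$ of $t_0$. For any random prediction $e$,*
$$\mathbb EL_t(e,\eta_1)\le2\,\mathbb EL_{t'}(e,\eta_1)+C\,\mathbb EH^2.$$

*Proof.* If $|\eta_1-t_0|>3H$, then $t$ and $t'$ lie on the same side of $\eta_1$, and $|\eta_1-t|\le2|\eta_1-t'|$. Otherwise $L_t\le4H$. Given $(t_0,H)$, the latter case has probability at most $CH$, because the density is bounded. □

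Let $T_i=T-\varphi(\eta_i)/n$. This variable is independent of $x_i$ and within $C/n$ of $T$.

We use the following consequence of Rio (2009). For bounded, centered i.i.d. variables of variance $\sigma^2>0$, the quadratic Wasserstein distance $W_2$ between the sum of $k$ of them and $\mathcal N(0,k\sigma^2)$ is bounded uniformly in $k$. It follows that
$$W_2\big(T_i,\mathcal N(\tau,\sigma^2/n)\big)\le C/n.\tag{13}$$

We also need to recover $h^*$ from a score. Let $e_f=\mathbb 1_{f>\tau}$. Suppose $e_f(x)\ne h^*(x)$ and $|\eta(x)-\tau|>2/\sqrt n$. With constant probability, $G$ is within $1/\sqrt n$ of $\tau$ and on the same side of $\tau$ as $\eta(x)$. The loss at $x$ is then at least $1/\sqrt n$. Hence
$$\mathbb P(e_f\ne h^*)\le C\big(n^{-1/2}+\sqrt n\,\mathrm{Cls}_n(f)\big)\le Cn\big(\mathrm{Cls}_n(f)+\varepsilon_n\big).\tag{14}$$

### C.4. Proof of Theorem 3

Let $\varphi_0,\psi_0$ and $\varphi_1,\psi_1$ be the affine functions that agree with $\varphi,\psi$ below and above $\tau$, respectively. All four have nonzero slope.

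**Part (a).** With $s=A(\boldsymbol x)$, define
$$q(x)=\mathbb E[s_1\mid x_1=x],\qquad k(x)=\mathbb E\Big[\sum_is_i\;\Big|\;x_1=x\Big].$$
Let $f(x)$ be the $q(x)$-quantile of $\mathcal N(\tau,\sigma^2/n)$.

By (13), there is a variable $G$ with this Gaussian law such that $\mathbb E(G-T_1)^2\le C/n^2$ and $(G,T_1)$ is independent of $x_1$. Condition on $x_1=x$. Among all $e\in\{0,1\}$ with mean $q(x)$, the choice $e=\mathbb 1_{G<f(x)}$ minimizes $\mathbb E[eG]$. It therefore minimizes $\mathbb EL_G(e,\eta(x))$. Lemma 6, with $t_0=T_1$ and $H=|G-T_1|+C/n$, now gives
$$\mathrm{Cls}_n(f)\le\mathbb EL_G(s_1,\eta_1)\le2R+C/n^2.\tag{15}$$

To estimate $\eta$, let $Y=\sum_i(s_i-\psi(\eta_i))$. By (7) and (12),
$$\mathbb EY^2\le Cn^2(R+\varepsilon_n).$$
We apply the standard Hájek projection argument. The variables $\mathbb E[Y\mid x_i]-\mathbb EY$ are projections of $Y$ onto $n$ mutually orthogonal subspaces, and they have equal norms. Each thus has squared norm at most $\mathbb EY^2/n$.

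Put $\hat\psi(x)=k(x)-\mathbb Ek+v^*$. Since $\mathbb E\psi(\eta)=v^*$, the first projection equals $\hat\psi(x_1)-\psi(\eta_1)$. Consequently,
$$\mathbb E(\hat\psi-\psi(\eta))^2\le Cn(R+\varepsilon_n).$$
Let $\hat\eta(x)$ be $\psi_{e_f(x)}^{-1}(\hat\psi(x))$, clipped to $[0,1]$. By (14) and (15),
$$\mathrm{Err}(\hat\eta)\le C\,\mathbb E(\hat\psi-\psi(\eta))^2+\mathbb P(e_f\ne h^*)\le Cn(R+\varepsilon_n).$$
Together with (12) and (15), this proves (a).

**Part (b).** Let $\hat\varphi(x)$ be $\varphi_{e_f(x)}(\hat\eta(x))$ minus its mean under the law of $x$. Since $\mathbb E\varphi(\eta)=0$, centering does not increase the squared distance to $\varphi(\eta)$. Thus
$$\mathbb E(\hat\varphi-\varphi(\eta))^2\le C\big(\mathrm{Err}(\hat\eta)+\mathbb P(e_f\ne h^*)\big).$$
Set $\hat T_i=\tau+\frac1n\sum_{j\ne i}\hat\varphi(x_j)$, and write $E=\mathrm{Cls}_n(f)+\mathrm{Err}(\hat\eta)/n+\varepsilon_n$. The difference $\hat T_i-T_i$ is a sum of independent centered terms. By (14), $\mathbb E(\hat T_i-T_i)^2\le CE$.

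Apply the randomized quantile transform to $\hat T_i$, obtaining $G_i\sim\mathcal N(\tau,\sigma^2/n)$. This coupling is optimal for $W_2$. The triangle inequality and (13) give
$$\|G_i-\hat T_i\|_2\le\|\hat T_i-T_i\|_2+C/n,$$
so $\mathbb E(G_i-T_i)^2\le CE$.

Predict $s_i=\mathbb 1_{f(x_i)>G_i}$. Since $(G_i,T_i)$ is independent of $x_i$, we have $\mathbb EL_{G_i}(s_i,\eta_i)=\mathrm{Cls}_n(f)$. Lemma 6, with $t_0=T_i$ and $H=|G_i-T_i|+C/n$, yields $R\le CE$. Now (12) proves (b). □

### C.5. Proof of Corollary 4

The conversions in Theorem 3 are the same for all members of $\mathcal P$. Applying (a) to an ETU learner bounds both $\mathfrak R^{\mathrm{Cls}}_m$ and $\mathfrak R^{\mathrm{Err}}_m/n$. Conversely, run a classification learner and a probability learner on the same sample and apply (b). This proves the first relation.

For the second, the PU regret of a randomized classifier $h$ is within constant factors of $\mathbb EL_\tau(h,\eta)$. This is Steps 2–4 of Lemma 5 with $\nu$ in place of $\nu_n$, $T=\tau$, $\delta=0$, and no label-noise term.

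Lemma 6, with $t_0=T_1$ and $H=|T_1-\tau|+C/n$, gives
$$\mathbb EL_T(s_1,\eta_1)+1/n\asymp\mathbb EL_\tau(s_1,\eta_1)+1/n.$$
A classifier defines a rule by labeling each input separately. A rule defines a classifier that predicts one with probability $q(x)$. Both conversions preserve the right-hand side, and (12) completes the proof. □
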